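# Super-Resolution Multi-Target Detection via Aliased Bispectrum Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In functional multi-target detection, a compactly supported signal occurs many times, at unknown off-grid positions, in one noisy observation. Existing recovery guarantees assume that the observation is known on a continuum. We ask what can be recovered when it is known only on a pixel grid, with $L$ pixels across the signal. We work in dimension $d\ge2$, with signals whose Fourier transform decays like $|\omega|^{-\beta}$, $\beta\ge5d$, and whose aliases satisfy an independence condition that holds with high probability after a small random perturbation. We give a polynomial-time algorithm that inverts the aliased bispectrum and recovers most Fourier coefficients up to frequency $L^{3/2-O(d/\beta)}$, far beyond the Nyquist frequency $L/2$. Its $L^2$ error is $O(L^{-\beta})$, which is optimal for any amount of data. If the shifts lie on the grid instead, every method has error at least of order $L^{d/2-\beta}$.

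## 1. Introduction

Little, Sanz-Alonso, Sweeney and Yang [1] study multi-target detection (MTD) in the functional model
$$Y(t)=\sum_{i=1}^N f(t-x_i)+\epsilon(t),\qquad t\in[-R,R]^d. \tag{1.1}$$
The signal $f$ is supported in $[-\pi,\pi]^d$, the shifts $x_i$ are unknown and well separated, and $\epsilon$ is stationary Gaussian noise. Assuming $|f^{ft}(\omega)|\asymp(1+|\omega|)^{-\beta}$, they recover $f$ from its estimated bispectrum, with an error that tends to zero as $N\to\infty$.

Their theorem uses $Y(t)$ for all real $t$. Their experiments, like any detector, record $Y$ on a grid of some spacing $\Delta=2\pi/L$. Two features of their model then compete. Since $f$ is not band-limited, every copy is aliased. Since the shifts are off the grid, different copies are sampled at different sub-pixel offsets. These offsets carry information about fine scales, but they cannot be estimated reliably at low signal-to-noise ratio (SNR).

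*How accurately does a fixed pixel grid determine $f$, and can frequency marching be continued past the Nyquist frequency?* Theorems 3.5 and 4.1 give the following answer.

**Theorem 1.1 (Main result, informal statement).** *Let $d\ge2$ and $\beta\ge5d$. Suppose that the sub-pixel offsets are uniform and that the aliases of $f$ are locally linearly independent. From $N\gtrsim\sigma^6L^{7\beta}$ copies at noise level $\sigma$, a polynomial-time algorithm returns $\widehat f$ such that, up to translation and with high probability,*
$$\|\widehat f-f\|_2\lesssim L^{-\beta}.$$
*It recovers most Fourier coefficients up to frequency $L^{3/2-O(d/\beta)}$ with error small compared with $|k|^{-\beta}$. No estimator achieves error $o(L^{-\beta})$ over this class, whatever the values of $N$ and $\sigma$.*

### 1.1. Motivation and Related Problems

MTD was introduced in [2] as a model of cryo-electron microscopy without particle picking. When particles can be picked and aligned, reconstructions beyond the physical Nyquist limit have been reported [3]. The corresponding problem in image processing is multi-frame super-resolution. Vandewalle et al. [4] treat unregistered, fully aliased frames of a finite-dimensional signal by subspace methods that estimate the offset of each frame. In the MTD regime, that step is unavailable.

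### 1.2. Previous Work on Super-Resolution at Low SNR

The closest work is that of Bendory, Jaffe, Leeb, Sharon and Singer [5]. They observe $L$ equispaced noisy samples of random cyclic shifts of a vector of length $M$. The data determine at most the $M/L$ sub-sampled vectors, up to permutation and separate shifts. Using a computation for $L\le192$, they show that three moments identify this orbit generically for $M$ up to about $L^2/6$. A Gaussian prior then selects one element.

These results concern identifiability. For i.i.d. Gaussian entries, the orbit can be computed efficiently up to $M\approx L^{3/2}$ [6], which is conjectured to be the computational limit. A tractable way to select the signal from the orbit is left open in [5]. For decaying spectra, the expectation-maximization experiments there do not reach $L^{3/2}$.

### 1.3. Our Contributions

**1.3.1. Algorithm and recovery guarantees.** To our knowledge, we give the first stable, polynomial-time recovery of a signal beyond the Nyquist frequency from its aliased bispectrum, in either MTD or multi-reference alignment. The signal is not band-limited, and the resolution exponent tends to $3/2$ as $\beta$ grows.

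The main observation is that the aliased bispectrum, near its diagonal, approximates the Gram matrix of the aliases of $f^{ft}$. This matrix imposes local linear relations on $f^{ft}$ that repeat with period $L$, so they also hold beyond the Nyquist frequency. Reading linear relations from a Gram matrix is an idea from subspace methods for blind channel identification [7] and parallel MRI [8].

**1.3.2. Limits of recovery.** A sub-pixel shear changes the signal by order $L^{-\beta}$ without changing the data. It is a smooth counterpart of the permutation ambiguity in [5], and it matches our upper bound. With on-grid shifts the error is at least of order $L^{d/2-\beta}$, even if the shifts are known and there is no noise.

### 1.4. Outline

Section 2 describes the algorithm, and Section 3 proves its guarantees. Section 4 proves the lower bounds, and Section 5 concludes. Appendix A contains auxiliary estimates and the analysis of random signals.

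## 2. Pixelated MTD: Formulation and Inversion Algorithm

Let $d\ge2$ and $\beta>d+3$. Let $L$ be even and $\Delta=2\pi/L$. We observe (1.1) only for $t\in\Delta\mathbb Z^d$. As in [1], the number $N$ and the noise covariance $\mathsf k$ are known.

We write $|\cdot|$ for the sup norm on $\mathbb R^d$ and set, for $k,p\in\mathbb Z^d$,
$$F(k)=f^{ft}(k)=\int f(t)e^{-ik\cdot t}dt,\qquad F_p=F(\cdot-pL),$$
$$\langle k\rangle=1+|k|,\qquad \rho(k)=\min_p\,\langle k-pL\rangle.$$
The sequences $F_p$ are the *aliases* of $F$. We normalize $F(0)=1$. Errors are measured by
$$\operatorname{dist}(f,f')=\inf_\phi\|f'-f(\cdot-\phi)\|_{L^2([-\pi,\pi]^d)},$$
with $f$ extended periodically.

### 2.1. Stage 1: Aliased Bispectrum Estimation

For grid lags with $|z_1|,|z_2|\le2\pi$, let
$$\widehat A(z_1,z_2)=\frac{\Delta^d}{N}\sum_{|t|\le R-2\pi}Y(t)Y(t+z_1)Y(t-z_2)-\mathsf k(z_1)-\mathsf k(z_2)-\mathsf k(z_1+z_2),$$
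$$\widehat T(a,b)=\Delta^{2d}\sum_{z_1,z_2}\widehat A(z_1,z_2)\,e^{-ia\cdot z_1-ib\cdot z_2},\qquad a,b\in\mathbb Z^d. \tag{2.1}$$
This is the estimator of [1] with grid sums in place of integrals. Its target is the periodization of the bispectrum $\mathcal Bf(a,b)=F(a)\overline{F(b)}F(b-a)$:
$$T(a,b)=\sum_{m,n\in\mathbb Z^d}\mathcal Bf(a+mL,\,b+nL). \tag{2.2}$$

### 2.2. Stage 2: Aliased Bispectrum Inversion

For sequences $X,X'$ on $\mathbb Z^d$, define
$$[X,X'](a,b)=\sum_pX(a-pL)\overline{X'(b-pL)},\qquad H_X(a,b)=\sum_{j\ne0}X(b-a+jL)\,[X,X](a,b+jL).$$
With $G=[F,F]=\sum_pF_pF_p^*$, equation (2.2) becomes
$$T(a,b)=F(b-a)\,G(a,b)+H_F(a,b). \tag{2.3}$$

When $b-a$ is small, classical frequency marching finds $F(b-a)$, and $H_F$ is a small correction. Thus (2.3) gives an estimate of $G$ near the diagonal. The true coefficients satisfy the convex constraint $FF^*\preceq G$, and we will see that this nearly determines them. The resulting estimate is used to remove most of $H_F$, and the procedure is repeated.

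Fix an integer $\Lambda\ge30$, and call $k$ *regular* if $\rho(k)\ge\Lambda^2$. For regular $k$, set
$$Q_k=\{a\in\mathbb Z^d:|a-k|\le\sqrt{\rho(k)}\},\qquad Q_k^+=\{a\in\mathbb Z^d:|a-k|\le3\sqrt{\rho(k)}\}.$$
We call $Q_k^+$ a *window*. For $a\in Q_k^+$ and every $p$,
$$\rho(a)/\rho(k)\ \text{ and }\ \langle a-pL\rangle/\langle k-pL\rangle\ \text{ lie in }[0.9,\,1.1]. \tag{2.4}$$

The number of rounds is $n_*=1$ if $\beta\le7d+9$, and $n_*=\lceil\log_2\beta\rceil$ otherwise. The accuracy exponents are
$$g_1=\frac\beta2,\qquad g_{n+1}=\frac12\Big(g_n+\beta-\frac{5d}2-3\Big),\qquad s_n=\frac{g_n-1}2-\frac{(d+1)g_n}{2\beta}. \tag{2.5}$$
For $n\le n_*$ they satisfy $\beta/2\le g_n\le\beta-d/2$ and $0<s_n\le g_n/2$.

**Algorithm 1 (Pixelated MTD via marching on aliases).**

1. **Estimate $T$.** Compute $\widehat T$ from (2.1).

2. **March at low frequency.** Set $F^\circ(0)=1$ and $F^\circ(\pm e_i)=|\widehat T(e_i,e_i)|^{1/2}$. For the remaining $|\ell|\le6\sqrt L$, choose $e=\pm e_i$ with $|\ell-e|_1=|\ell|_1-1$ and set
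$$F^\circ(\ell)=\frac{\widehat T(\ell,\ell-e)}{\overline{F^\circ(\ell-e)}\,F^\circ(-e)}.$$

3. **Initialize.** Set $V_0=0$. Let $\mathcal C$ consist of the sequences $X$ supported in $|k|\le L^4$ such that $X(-k)=\overline{X(k)}$, $|X(k)|\le2\Lambda\langle k\rangle^{-\beta}$, and $|X(k)-F^\circ(k)|\le C_0L^{-2\beta}$ for $|k|\le2\Lambda^2$.

4. **Iterate.** For $n=1,\dots,n_*$:

   (a) Let $\widehat G_n$ be the Hermitian part of the kernel $(\widehat T-H_{V_{n-1}})(a,b)/F^\circ(b-a)$.

   (b) Find $U_n\in\mathcal C$ such that, as matrices on every window $Q_k^+$,
   $$U_nU_n^*\preceq\widehat G_n+C_n|Q_k^+|\,L^{-2\beta}\rho(k)^{-g_n}I.$$

   (c) If $n<n_*$, find $V_n\in\mathcal C$ such that $|V_n-U_n|\le C_n'L^{-\beta}\rho^{-s_n}$ pointwise and, entrywise on every window $Q_k^+$,
   $$\big|[U_n,V_n]+[V_n,U_n]-[U_n,U_n]-\widehat G_n\big|\le C_n'L^{-2\beta}\rho(k)^{d/2-2s_n}.$$

5. **Output.** Return $\widehat F=U_{n_*}$ and $\widehat f(t)=(2\pi)^{-d}\sum_k\widehat F(k)e^{ik\cdot t}$. If any step fails, return zero.

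The tolerances $C_0,C_1,C_1',C_2,\dots$ are sufficiently large constants, chosen in this order and depending only on $d,\beta,\Lambda$. Steps (b) and (c) are convex feasibility problems of size $L^{O(d)}$.

## 3. Recovery Guarantees

For a finite set $Q$, write $\langle x,y\rangle_Q=|Q|^{-1}\sum_{a\in Q}x(a)\overline{y(a)}$, with norm $\|\cdot\|_Q$. For regular $k$, set
$$M_k=\sqrt{\rho(k)}/\Lambda\ge1,\qquad P_k=\{p:\langle k-pL\rangle\le M_kL\}.$$
The set $P_k$ indexes the strongest aliases near $k$, and $|P_k|\le(3M_k)^d$.

**Assumption 3.1 (Model assumptions).**

(i) The signal is real, continuous and supported in $[-\pi,\pi]^d$, with $F(0)=1$. Moreover, $|F(k)|\le\Lambda\langle k\rangle^{-\beta}$ for all $k$, and $|F(k)|\ge\Lambda^{-1}\langle k\rangle^{-\beta}$ for $|k|\le L$.

(ii) For every regular $k$ and all complex $(c_p)_{p\in P_k}$,
$$\Big\|\sum_{p\in P_k}c_pF_p\Big\|_{Q_k}\ge\Lambda^{-1}\max_{p\in P_k}|c_p|\langle k-pL\rangle^{-\beta}.$$

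(iii) The shifts are independent of the noise, with $|x_i-x_j|>4\pi$ for $i\ne j$ and $|x_i|\le R-5\pi$. Their residues modulo $\Delta\mathbb Z^d$ are i.i.d. uniform. The density $\gamma=N/(2R)^d$ is fixed.

(iv) The noise is centered, stationary and Gaussian. For some $\sigma\ge1$, it satisfies $\mathsf k(0)\le\sigma^2$ and $\Delta^d\sum_{z\in\Delta\mathbb Z^d}|\mathsf k(z)|\le\sigma^2$.

Let $\mathcal F_L(\Lambda)$ be the class of signals satisfying (i) and (ii). It grows with $\Lambda$. Condition (ii) extends the nonvanishing assumption of [1]: each strong alias must stay away from the span of the others, as well as from zero.

Unless stated otherwise, implicit constants depend only on $d,\beta,\Lambda,\gamma$, and $L$ exceeds such a constant.

### 3.1. Main Results

We first show that a small random perturbation of any signal with the two-sided decay assumed in [1] satisfies our hypotheses.

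**Proposition 3.2 (Typical signals).** *Let $f_*$ be real, continuous and supported in $[-\pi,\pi]^d$, with $B^{-1}\le\langle k\rangle^\beta|f_*^{ft}(k)|\le B$ for all $k$. Let $\chi\in C_c^\infty((-\pi,\pi)^d)$ be real and nonzero, and set*
$$f(t)=f_*(t)+\eta\,\chi(t)\sum_{j\ne0}\langle j\rangle^{-\beta}\xi_je^{ij\cdot t}.$$
*Here the $\xi_j$ are uniform on the unit circle and independent apart from $\xi_{-j}=\overline{\xi_j}$. For all small $\eta>0$ and all $\delta>0$, there is $\Lambda=\Lambda(d,\beta,B,\chi,\eta,\delta)$ such that, for each $L$, we have $f/f^{ft}(0)\in\mathcal F_L(\Lambda)$ with probability at least $1-\delta$.*

The proof is in Appendix A. The main theorem combines the next two propositions, proved in Sections 3.2 and 3.3.

**Proposition 3.3 (Concentration of $\widehat T$).** *Under Assumption 3.1, $\mathbb E\|\widehat T-T\|_\infty\lesssim\sigma^3/\sqrt N$.*

**Proposition 3.4 (Stability of Algorithm 1).** *Let $f\in\mathcal F_L(\Lambda)$, let $\phi_i=\arg F(e_i)$, and set*
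$$\kappa=\max\Big\{\frac{\beta-d-3}4,\ \frac\beta2-2d-3\Big\}.$$
*If $\|\widehat T-T\|_\infty\le L^{-7\beta/2}$, then all programs in Algorithm 1 are feasible and can be solved in time polynomial in $L$. For any choice of feasible points and all $k\in\mathbb Z^d$,*
$$|\widehat F(k)-e^{-ik\cdot\phi}F(k)|\lesssim\min\{\langle k\rangle^{-\beta},\ L^{-\beta}\rho(k)^{-\kappa}\}. \tag{3.1}$$

**Theorem 3.5 (Main result).** *Suppose Assumption 3.1 holds and $N\ge C\delta^{-2}\sigma^6L^{7\beta}$ for a sufficiently large constant $C$. With probability at least $1-\delta$, the following hold.*

1. *For $\theta\in(0,1)$ and every $k$ with $\langle k\rangle\le\theta L^{1+\kappa/\beta}$ and $\rho(k)\ge\theta L$,*
$$|\widehat F(k)-e^{-ik\cdot\phi}F(k)|\lesssim\theta^{\beta/2}\langle k\rangle^{-\beta}.$$

2. *If $\beta\ge5d$, then $\operatorname{dist}(f,\widehat f)\lesssim L^{-\beta}$.*

The condition $\rho(k)\ge\theta L$ excludes at most a fraction $(2\theta)^d$ of each period cell. The exponent $1+\kappa/\beta$ always exceeds $1$ and is at least $3/2-(2d+3)/\beta$. Under the centering $F(e_i)>0$ used in [1], the bound in part 2 holds for $\|\widehat f-f\|_2$ itself.

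*Proof.* By Proposition 3.3 and Markov's inequality, (3.1) holds with probability at least $1-\delta$. In part 1, we have $\langle k\rangle^\beta L^{-\beta}\rho(k)^{-\kappa}\le\theta^{\beta-\kappa}\le\theta^{\beta/2}$.

For part 2, apply Parseval's identity and sum (3.1) over each residue class using (A.2):
$$\operatorname{dist}(f,\widehat f)^2\lesssim L^{-2\beta}\sum_{|k|\le L/2}\langle k\rangle^{-2\kappa(1-d/(2\beta))}.$$
If $\beta\ge5d$, then $\kappa\ge d-3/4\ge5d/8$. Hence $2\kappa(1-d/(2\beta))\ge9d/8$, and the sum is bounded. ∎

### 3.2. Concentration of the Aliased Bispectrum Estimator

*Proof of Proposition 3.3.* Let $A_3f(z_1,z_2)=\int f(t)f(t+z_1)f(t-z_2)\,dt$. By the separation of the shifts, the conditional mean of $\widehat A(z_1,z_2)$ given the shifts is the average over $i$ of
$$\Delta^d\sum_tf(t-x_i)f(t-x_i+z_1)f(t-x_i-z_2)+\big(\mathsf k(z_1)+\mathsf k(z_2)+\mathsf k(z_1+z_2)\big)\Big(\Delta^d\sum_tf(t-x_i)-1\Big),$$
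where $t$ runs over the whole grid. These terms depend only on the residues of the $x_i$. They are i.i.d., have size $O(\sigma^2)$, and have mean $A_3f(z_1,z_2)$.

Given the shifts, Isserlis's theorem expands the covariance of the triple products at $t$ and $t'$ into boundedly many terms. Each contains a factor $\mathsf k(t-t'+z)$, with $z$ determined by $z_1,z_2$. The remaining factors have product $O(\sigma^4)$. The conditional variance is therefore $O(\sigma^6R^d/N^2)$, and so $\mathbb E|\widehat A-A_3f|^2\lesssim\sigma^6/N$ at every lag.

The $2\pi$-periodization of $A_3f$ is continuous and has the summable Fourier coefficients $\mathcal Bf(a,b)$. By discrete orthogonality, replacing $\widehat A$ by $A_3f$ in (2.1) gives (2.2). Thus $\|\widehat T-T\|_\infty\le\Delta^{2d}\sum_{z_1,z_2}|\widehat A-A_3f|$, and the claim follows by taking expectations. ∎

### 3.3. Stability of Aliased Bispectrum Inversion

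We begin with two reductions. Multiplying $F(k)$ by $e^{-ik\cdot\phi}$ changes neither $T$ nor the hypotheses on $F$, so we assume $F(e_i)>0$.

We also set $F(k)=0$ for $|k|>L^4$. This preserves the hypotheses on $F$, since (ii) involves only $|k|\le L^2$. It changes $F$ and $T$ by $O(L^{-4\beta})$ in sup norm, because $F\in\ell^1$. From now on, $T$ refers to the truncated sequence and $\|\widehat T-T\|_\infty\le2L^{-7\beta/2}$.

When $k$ is fixed, $\rho$ stands for $\rho(k)$.

**Lemma 3.6 (Low frequencies).** *For $|\ell|\le6\sqrt L$, we have $|F^\circ(\ell)/F(\ell)-1|\lesssim L^{-2\beta}\langle\ell\rangle^{2\beta+1}$.*

*Proof.* Let $|a|,|b|\le6\sqrt L$. In each term of (2.2) with $(m,n)\ne(0,0)$, at least two of $m,n,n-m$ are nonzero. Summing over those two and bounding the third factor by $\Lambda$ gives $|\widehat T(a,b)-\mathcal Bf(a,b)|\lesssim L^{-2\beta}$.

We now argue as in [1]. The ratio $q=F^\circ/F$ satisfies $q(\pm e_i)=1+O(L^{-2\beta})$ and
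$$q(\ell)\,\overline{q(\ell-e)}\,q(-e)=1+O(L^{-2\beta}\langle\ell\rangle^{2\beta}).$$
Induction on $|\ell|_1$ gives $|\log q(\ell)|\lesssim L^{-2\beta}\langle\ell\rangle^{2\beta+1}$, and this quantity is $o(1)$. ∎

Consequently $F\in\mathcal C$ when $C_0$ is large. For every $X\in\mathcal C$, the error $h=X-F$ satisfies
$$|h(k)|\lesssim\langle k\rangle^{-\beta},\qquad \max_{|a-pL|\le2\Lambda^2}|h(a)|\lesssim\min\{L^{-\beta},\ L^{-2\beta}\langle pL\rangle^\beta\}. \tag{3.2}$$
The second bound follows from the first when $p\ne0$, and from Lemma 3.6 when $p=0$.

**Lemma 3.7 (Gram estimate).** *On every window $Q_k^+$, we have $|\widehat G_1-G|\lesssim L^{-2\beta}\rho^{-\beta/2}$ entrywise. Suppose that, for some $w\in[d/2,\beta]$,*
$$|V_n(a)-F(a)|\lesssim L^{-2\beta}\langle a\rangle^\beta\rho(a)^{-w}\quad\text{for all }a. \tag{3.3}$$
*Then $|\widehat G_{n+1}-G|\lesssim L^{-2\beta}\rho^{-(\beta+w-d/2)/2}$ on every window.*

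*Proof.* Taking the Hermitian part does not increase the largest entrywise error, so we ignore that step. Let $a,b\in Q_k^+$ and $\ell=b-a$, so that $\langle\ell\rangle\lesssim\sqrt\rho$. By (2.3), with $V$ the current iterate, the error at $(a,b)$ is
$$\frac{\widehat T-T}{F^\circ(\ell)}+\Big(\frac{F(\ell)}{F^\circ(\ell)}-1\Big)G+\frac{H_F-H_V}{F^\circ(\ell)}.$$
We have $|F^\circ(\ell)|^{-1}\lesssim\langle\ell\rangle^\beta$ by Lemma 3.6, and $|G(a,b)|\lesssim\rho^{-2\beta}$ by (A.1). The first two terms are therefore $O(L^{-2\beta}\rho^{1/2-\beta})$, which suffices for both claims.

The quantity $H_X(a,b)$ is the sum of $X(k_1)X(k_2)\overline{X(k_3)}$ over
$$k_1\in\ell+L(\mathbb Z^d\setminus\{0\}),\qquad k_2\in a+L\mathbb Z^d,\qquad k_3=k_1+k_2.$$
Each frequency is a sum or difference of the other two. For $\{i,j,m\}=\{1,2,3\}$, it follows that
$$\langle k_i\rangle^{-\beta}\langle k_j\rangle^{-\beta}\lesssim\langle k_m\rangle^{-\beta}\big(\langle k_i\rangle^{-\beta}+\langle k_j\rangle^{-\beta}\big).$$
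With $k_m$ fixed, the last factor sums to $O(\rho^{-\beta})$ by (A.1). Taking $m=1$ gives $|H_F|\lesssim L^{-2\beta}\rho^{-\beta}$. Since $V_0=0$, this proves the first claim.

For the second, put $h=V_n-F$ and replace one factor at a time:
$$|H_{V_n}-H_F|\lesssim\rho^{-\beta}\sum_{m=1}^3\sum_{k_m}|h(k_m)|\langle k_m\rangle^{-\beta}\lesssim L^{-2\beta}\rho^{-\beta}\langle\ell\rangle^{d/2-w}.$$
The last step uses (3.2), (3.3), (A.2) and $\rho(\ell)=\langle\ell\rangle\lesssim\rho$. Multiplying by $\langle\ell\rangle^\beta$ and using $\langle\ell\rangle\lesssim\sqrt\rho$ completes the proof. ∎

We next turn local information into a global bound. By Assumption 3.1(ii), for regular $k$ and $p\in P_k$ there is a vector $v_{k,p}$ on $Q_k$ with
$$\langle F_q,v_{k,p}\rangle_{Q_k}=\delta_{pq}\quad(q\in P_k),\qquad\|v_{k,p}\|_{Q_k}\le\Lambda\langle k-pL\rangle^\beta.$$
We take the one of least norm, so that $v_{k+mL,p+m}=v_{k,p}(\cdot-mL)$. Given a sequence $h$, put $\lambda_p(k)=\langle h,v_{k,p}\rangle_{Q_k}$.

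A *local expansion* of $h$ at $k$ is an identity $h=\sum_pc_pF_p+y$ on $Q_k^+$. Its *defect* is
$$\|y\|_{Q_k^+}+\sum_{p:\,\langle k-pL\rangle>M_kL/2}|c_p|\langle k-pL\rangle^{-\beta}.$$
For an error $h$ satisfying (3.2), the coefficient of $F_p$ must be small near $pL$, where $F_p$ is large. The next lemma carries this smallness outward.

**Lemma 3.8 (Marching).** *Let $k$ be regular, $p\in P_k$, $D=\langle k-pL\rangle$ and $1/2<\alpha\le\beta-1/2$. Suppose that at every regular $k'$ with $\langle k'-pL\rangle\le D$, the sequence $h$ has a local expansion with coefficients $c_q(k')$ and defect at most $\tau\rho(k')^{-\alpha}$. Then*
$$|c_p(k)|+|\lambda_p(k)|\lesssim_\alpha\max_{|a-pL|\le2\Lambda^2}|h(a)|+\tau\,(1+D/L)\,\rho^{1/2-\alpha}D^\beta.$$

*Proof.* **One step.** Let $k'$ be as in the hypothesis, and let $k''\in Q_{k'}$ be regular with $p\in P_{k''}$. By (2.4), $Q_{k''}\subset Q_{k'}^+$, these sets have comparable size, and every $q\notin P_{k''}$ has $\langle k'-qL\rangle>M_{k'}L/2$. Pairing the expansion at $k'$ with $v_{k'',p}$ gives
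$$|\lambda_p(k'')-c_p(k')|\lesssim\tau\rho(k')^{-\alpha}\langle k'-pL\rangle^\beta. \tag{3.4}$$
If $p\in P_{k'}$, this also applies with $k''=k'$. The same bound then holds for $|\lambda_p(k'')-\lambda_p(k')|$.

**A path.** We construct a lattice path from $pL$ to $k$, made of at most $d+1$ axis-parallel segments, whose points $k'$ satisfy
$$\langle k'-pL\rangle\le D,\qquad\text{and either }\ \rho(k')\ge\rho\ \text{ or }\ \rho(k')=\langle k'-pL\rangle. \tag{3.5}$$
To describe it, translate so that $p=0$. If $|k|\le L/2$, move the coordinates monotonically from $0$ to their final values, one at a time.

Otherwise, relabel the coordinates so that $k_1$ is farthest from $L\mathbb Z$. First move the second coordinate from $0$ to $L/2$, during which $\rho(k')=\langle k'\rangle$. Next move the first coordinate to $k_1$, during which $\rho(k')$ is maximal. Finally move the other coordinates to their final values, during which the first coordinate keeps $\rho(k')\ge\rho$. This construction is where $d\ge2$ is needed.

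Start the path at its first point $k^0$ with $\langle k^0-pL\rangle=\Lambda^2$. All subsequent points $k'$ are regular, and (3.5) gives $p\in P_{k'}$. The bound on $v_{k^0,p}$ shows that $|\lambda_p(k^0)|$ is at most a constant times the maximum in the statement.

**Summation.** From each point $k'$ reached, advance $\lfloor\sqrt{\rho(k')}\rfloor$ points along the path, or fewer in the last step. By (3.4) and (2.4),
$$|\lambda_p(k)-\lambda_p(k^0)|\lesssim\tau\rho^{-\alpha}D^\beta+\tau\sum_{k'\in\text{path}}\rho(k')^{-\alpha-1/2}\langle k'-pL\rangle^\beta.$$
By (3.5), only $O(\rho)$ points have $\rho(k')<\rho$, and each contributes at most $\rho^{\beta-\alpha-1/2}$. Since $\rho\le D$, their total is $O(\rho^{1/2-\alpha}D^\beta)$.

On a segment parallel to $e_i$, the other points have $\rho(k')\ge\max\{\rho,\operatorname{dist}(k_i',L\mathbb Z)\}$. The segment meets $O(1+D/L)$ periods, and each contributes $O(\rho^{1/2-\alpha}D^\beta)$. This bounds $\lambda_p(k)$, and (3.4) then bounds $c_p(k)$. ∎

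In the next two lemmas, fix a round and write $g=g_n$ and $s=s_n$. Assume that
$$|\widehat G_n-G|\lesssim L^{-2\beta}\rho^{-g}\quad\text{entrywise on every window.} \tag{3.6}$$

**Lemma 3.9 (Step (b)).** *The sequence $F$ is feasible in step (b). Every feasible $U$ satisfies $|U(k)-F(k)|\lesssim L^{-\beta}\rho(k)^{-s}$ for all $k$.*

*Proof.* On a window $Q=Q_k^+$, we have $FF^*\preceq G$. By (3.6), the operator norm of $\widehat G_n-G$ is $O(|Q|L^{-2\beta}\rho^{-g})$. So $F$ is feasible for large $C_n$, and every feasible $U$ satisfies
$$UU^*\preceq\sum_pF_pF_p^*+2C_n|Q|L^{-2\beta}\rho^{-g}I.$$
An inequality $xx^*\preceq\Phi\Phi^*$ implies that $x=\Phi z$ for some $z$ of Euclidean norm at most $1$. Hence $h=U-F$ has a local expansion with
$$\|c\|_{\ell^2}\le2,\qquad\|y\|_Q\lesssim L^{-\beta}\rho^{-g/2}.$$
For $M\ge1/\Lambda$, the Cauchy–Schwarz inequality and (A.1) give
$$\sum_{\langle k-pL\rangle>ML}|c_p|\langle k-pL\rangle^{-\beta}\lesssim L^{-\beta}M^{d/2-\beta}. \tag{3.7}$$
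Take $M=M_k/2$. Since $g\le\beta-d/2$, the defect is $O(L^{-\beta}\rho^{-g/2})$ at every regular $k$.

Now evaluate the expansion at $k$, and split the sum at $M=\rho^{g/(2\beta)}/\Lambda\le M_k$. There are $O(M^d)$ indices with $\langle k-pL\rangle\le ML$. For these, use Lemma 3.8 with $\alpha=g/2$, together with (3.2). For the others, use (3.7). Since $|y(k)|\le|Q|^{1/2}\|y\|_Q$, we obtain
$$L^\beta|h(k)|\lesssim\rho^{-\beta}+M^{d+1}\rho^{(1-g)/2}+M^{d/2-\beta}+\rho^{d/4-g/2}.$$
The second term has order $\rho^{-s}$. It dominates the others because $M^{-\beta}\asymp\rho^{-g/2}$ and $M\gtrsim\rho^{1/4}$. For $k$ that is not regular, the claim follows from (3.2). ∎

Removing $H_F$ requires the weighted bound (3.3), which asks for more accuracy at lower frequencies. Step (c) provides it.

**Lemma 3.10 (Step (c)).** *Let $n<n_*$. Then $F$ is feasible in step (c), and every feasible $V_n$ satisfies (3.3) with $w=2s-d-1$.*

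*Proof.* Put $U=U_n$ and $u=2s-d/2$. Since $\beta>7d+9$, we have $1/2<u\le g\le\beta-1/2$.

Suppose two sequences $X,X'$ are both $O(\min\{\langle\cdot\rangle^{-\beta},L^{-\beta}\rho(\cdot)^{-s}\})$. Then Cauchy–Schwarz and (A.2) give $|[X,X']|\lesssim L^{-2\beta}\rho^{-u}$ on every window. By Lemma 3.9 this applies to $U-F$. The identity
$$[U,F]+[F,U]-[U,U]=G-[U-F,U-F]$$
then shows that $F$ is feasible for large $C_n'$.

For feasible $V_n$, the error $h=V_n-F$ obeys the same pointwise bounds. Subtracting the two constraints and replacing $U$ by $F$ gives
$$E:=[h,F]+[F,h]=O(L^{-2\beta}\rho^{-u})\quad\text{on every window.} \tag{3.8}$$

**Local expansions.** We claim that at every regular $k$, there is an expansion of $h$ with defect
$$O\big(L^{-2\beta}\langle k\rangle^\beta\rho^{-u}\big), \tag{3.9}$$
whose remainder $y$ obeys this bound pointwise. If $0\notin P_k$, then $\langle k\rangle\gtrsim L\sqrt\rho$. By (3.2), we may take $c=0$ and $y=h$.

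If $0\in P_k$, multiply $E(a,b)$ by $v(b)$, where $v=v_{k,0}$, and average over $b\in Q_k$. This gives $h=\sum_pc_pF_p+y$ on $Q_k^+$, with
$$c_p=-\overline{\langle h(\cdot-pL),v\rangle_{Q_k}}=-\overline{\lambda_{-p}(k-pL)}, \tag{3.10}$$
$$y(a)=\frac1{|Q_k|}\sum_{b\in Q_k}E(a,b)v(b)-\sum_{p\notin P_k}h(a-pL)\,\overline{\langle F_p,v\rangle_{Q_k}}.$$
We have $\|v\|_{Q_k}\lesssim\langle k\rangle^\beta$ and $|c_p|\lesssim\langle k\rangle^\beta L^{-\beta}\rho^{-s}$. The first term of $y$ satisfies (3.9) by (3.8). By (A.1), its second term and the tail in the defect are both
$$O\big(L^{-2\beta}\langle k\rangle^\beta\rho^{-s+(d-\beta)/2}\big).$$
This proves the claim, since $s\le\beta/2$.

**Marching from the nearer end.** Let $k$ be regular with $0,p\in P_k$, and let $D=\langle k-pL\rangle$. If $\langle k'-pL\rangle\le D$, then $\langle k'\rangle\le\langle k\rangle+2D$. So Lemma 3.8 applies with $\alpha=u$ and $\tau\asymp L^{-2\beta}(\langle k\rangle+D)^\beta$.

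The maximum in that lemma is $O(\tau)$ by (3.2). Also $1+D/L\lesssim\sqrt\rho$ and $D^\beta\rho^{-u}\ge1$. Therefore
$$|c_p(k)|+|\lambda_p(k)|\lesssim L^{-2\beta}(\langle k\rangle+D)^\beta D^\beta\rho^{1-u}.$$
If $D\le\langle k\rangle$, use this bound directly. Otherwise apply it to the pair $(k-pL,-p)$, which interchanges $\langle k\rangle$ and $D$, and use (3.10). In both cases,
$$|c_p(k)|\,D^{-\beta}\lesssim L^{-2\beta}\langle k\rangle^\beta\rho^{1-u}.$$
Sum over the $O(\rho^{d/2})$ indices in $P_k$, and add the tail and the remainder. This gives $|h(k)|\lesssim L^{-2\beta}\langle k\rangle^\beta\rho^{1+d/2-u}$, which is (3.3).

If $0\notin P_k$, or if $k$ is not regular, then (3.3) at $k$ follows from (3.2). ∎

*Proof of Proposition 3.4.* Lemma 3.7 gives (3.6) for $n=1$. Suppose (3.6) holds in a round $n<n_*$. By (2.5), $2s_n\ge g_n-d-2$. Lemmas 3.9 and 3.10 then give (3.3) with $w\ge g_n-2d-3\ge d/2$. Since $(\beta+w-d/2)/2\ge g_{n+1}$, Lemma 3.7 gives (3.6) in round $n+1$.

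In the last round, Lemma 3.9 and (3.2) yield (3.1) with exponent $s_{n_*}$. If $\beta\le7d+9$, then $s_1=(\beta-d-3)/4=\kappa$. Otherwise the gap between $g_n$ and $\beta-5d/2-3$ halves in each round, and it is at most $1$ when $n=n_*$. Hence $s_{n_*}\ge\beta/2-7d/4-3\ge\kappa$.

Finally, take each tolerance twice as large as feasibility requires. Each feasible set is then bounded and contains a ball of radius $L^{-O(\beta)}$ about $F$, within the conjugate-symmetric sequences supported in $|k|\le L^4$. The ellipsoid method [9] therefore finds a feasible point in polynomial time. ∎

## 4. Limits of Recovery

The bound (3.1) is weakest near the lattice $L\mathbb Z^d$. Part 1 of the next theorem shows that information is lost at exactly those frequencies.

**Theorem 4.1 (Lower bounds).**

1. *Let $f\in\mathcal F_L(\Lambda)$ be supported in $[-3,3]^d$. There are perturbations $f_0,f_\theta\in\mathcal F_L(2\Lambda)$ of $f$ with $\operatorname{dist}(f_0,f_\theta)\gtrsim L^{-\beta}$, and a map $\psi$ with $|\psi(x)-x|\le L^{-\beta}$, such that*
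$$f_\theta(t-x)=f_0(t-\psi(x))\qquad\text{for all }t\in\Delta\mathbb Z^d,\ x\in\mathbb R^d. \tag{4.1}$$
*The map $\psi$ induces a measure-preserving bijection of $\mathbb R^d/\Delta\mathbb Z^d$.*

2. *For sufficiently large $\Lambda$, the class $\mathcal F_L(\Lambda)$ contains signals $f,f'$ supported in $[-3,3]^d$ that agree on $\Delta\mathbb Z^d$ and satisfy $\operatorname{dist}(f,f')\gtrsim L^{d/2-\beta}$.*

Take any shifts $x_i$ satisfying Assumption 3.1(iii) with a fixed positive margin. The shifts $\psi(x_i)$ satisfy that assumption too, and by (4.1) the two models produce identical data. In one of them, any estimator has error $\gtrsim L^{-\beta}$ with probability at least $1/2$.

Together with Theorem 3.5, this shows that the minimax error has order $L^{-\beta}$ whenever $\beta\ge5d$, $\Lambda$ is large, the density allows such a margin, and $N\gtrsim\sigma^6L^{7\beta}$. Part 2 gives the larger lower bound for on-grid shifts.

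*Proof.* **Part 1.** Let $\varphi$ be a smooth probability density supported in $[-1,1]$, and let $\theta\in(0,1)$ be a small constant. Define
$$f_0(t)=\int f(t-L^{-\beta}ze_1)\varphi(z)\,dz,\qquad\psi(t)=t+\theta L^{-\beta}\sin(Lt_2)\,e_1,\qquad f_\theta=f_0\circ\psi.$$
Both signals are supported in $[-\pi,\pi]^d$ and have integral one. The map $\psi$ is odd, preserves volume, and commutes with grid translations. This gives (4.1) and the assertion about residues.

Put $\zeta=k_1L^{-\beta}$. The Bessel expansion $e^{ix\sin z}=\sum_nJ_n(x)e^{inz}$ gives
$$f_\theta^{ft}(k)=\varphi^{ft}(\zeta)\sum_{n\in\mathbb Z}J_n(\theta\zeta)\,F(k-nLe_2). \tag{4.2}$$
For $n\ne0$ and any integer $q\ge1$, integration by parts gives $|J_n(x)|\lesssim_q|x|(1+|x|)^{q-1}|n|^{-q}$. Since $\varphi^{ft}$ decays rapidly,
$$|\varphi^{ft}(\zeta)J_n(\theta\zeta)|\lesssim\theta\min\{|\zeta|,1\}\,|n|^{-\beta-2}.$$

Let $D=\langle k-nLe_2\rangle$. Then $D\ge\rho(k)$, $|\zeta|\le DL^{-\beta}$, and $\langle k\rangle^\beta D^{-\beta}\lesssim1+(|n|L/D)^\beta$. The terms with $n\ne0$ in (4.2) therefore total at most
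$$C\theta\langle k\rangle^{-\beta}\big(\min\{|\zeta|,1\}+\rho(k)^{1-\beta}\big).$$
The factor multiplying $F(k)$ in the term $n=0$ has modulus at most $1$ and equals $1+O(|\zeta|)$. For small $\theta$, it follows that $|f_\theta^{ft}(k)|\le2\Lambda\langle k\rangle^{-\beta}$ for all $k$. Since $\beta>d+3$, it also follows that
$$|f_\theta^{ft}(k)-F(k)|\lesssim(\theta+L^{-1})\langle k\rangle^{-\beta}\rho(k)^{-d/2}\qquad(|k|\le L^2).$$

Because $|P_k|\lesssim\rho(k)^{d/2}$, this perturbation changes the left side of Assumption 3.1(ii) by at most $C(\theta+L^{-1})$ times its right side. The lower bound in (i) persists in the same way. Thus $f_\theta\in\mathcal F_L(2\Lambda)$, and the same argument with $\theta=0$ covers $f_0$.

By (4.2), the difference $f_\theta^{ft}-f_0^{ft}$ is $O(L^{-2\beta})$ at each $e_i$. At $e_1+Le_2$ it equals $\frac\theta2L^{-\beta}F(e_1)+O(L^{-2\beta})$. Lemma A.2 now gives $\operatorname{dist}(f_0,f_\theta)\gtrsim L^{-\beta}$.

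**Part 2.** Choose $f_*$ and $\chi$ as in Proposition 3.2, both supported in $[-3,3]^d$. For example, let $f_*$ be the inverse Fourier transform of $(1+|\omega|_2^2)^{-\beta/2}$, multiplied by a smooth, compactly supported, even, positive definite function.

Let $b\in C_c^\infty((0,2\pi)^d)$ be real and nonzero with mean zero, and put $h(t)=\theta L^{d-\beta}b(Lt)$. Then $h$ vanishes on the grid, and
$$|h^{ft}(k)|\lesssim\theta\min\{L^{-\beta},\langle k\rangle^{-\beta}\},\qquad\|h\|_2\asymp\theta L^{d/2-\beta}.$$
For small $\theta$, Proposition 3.2 applies to both $f_*$ and $f_*+h$, with constants independent of $L$. Add the same random perturbation to both, and take $\delta=1/3$. With positive probability both normalized signals lie in $\mathcal F_L(\Lambda)$. They have the same normalizing constant, so they agree on the grid. Lemma A.2 gives the stated distance. ∎

## 5. Conclusion

Off-grid shifts allow third-order statistics of pixel data to resolve frequencies polynomially beyond the Nyquist limit, without locating any copy of the signal. For smooth signals with independent aliases, a few convex programs attain the best error that the grid permits.

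Several questions remain open. We have not shown that the resolution exponent $3/2$, the sample size $L^{7\beta}$ or the threshold $\beta\ge5d$ is optimal, and we have not tested the algorithm numerically. The alias condition can fail for highly structured signals, and we do not claim it for the Wendland examples of [1]. Finally, both the marching path and the shear need two dimensions, so the case $d=1$, including the model of [5], is not covered.

## References

[1] A. Little, D. Sanz-Alonso, M. Sweeney, and R. Yang, *Functional multi-target detection via bispectrum inversion*, arXiv:2605.31579 (2026).

[2] T. Bendory, N. Boumal, W. Leeb, E. Levin, and A. Singer, *Multi-target detection with application to cryo-electron microscopy*, Inverse Problems, 35 (2019).

[3] J. R. Feathers, K. A. Spoth, and J. C. Fromme, *Surpassing the physical Nyquist limit to produce super-resolution cryo-EM reconstructions*, bioRxiv 675397 (2019).

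[4] P. Vandewalle, L. Sbaiz, J. Vandewalle, and M. Vetterli, *Super-resolution from unregistered and totally aliased signals using subspace methods*, IEEE Trans. Signal Process., 55 (2007).

[5] T. Bendory, A. Jaffe, W. Leeb, N. Sharon, and A. Singer, *Super-resolution multi-reference alignment*, arXiv:2006.15354 (2020).

[6] A. S. Wein, *Statistical Estimation in the Presence of Group Actions*, PhD thesis, MIT, 2018.

[7] E. Moulines, P. Duhamel, J.-F. Cardoso, and S. Mayrargue, *Subspace methods for the blind identification of multichannel FIR filters*, IEEE Trans. Signal Process., 43 (1995).

[8] M. Uecker et al., *ESPIRiT, an eigenvalue approach to autocalibrating parallel MRI: where SENSE meets GRAPPA*, Magn. Reson. Med., 71 (2014).

[9] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[10] T. Tao, *Topics in Random Matrix Theory*, American Mathematical Society, 2012.

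## Appendix A. Auxiliary Results

**Lemma A.1.** *For $\nu>d$, $M\ge1/\Lambda$ and $0\le u\le\beta$,*
$$\sum_p\langle k-pL\rangle^{-\nu}\lesssim_\nu\rho(k)^{-\nu},\qquad\sum_{\langle k-pL\rangle>ML}\langle k-pL\rangle^{-\nu}\lesssim_\nu L^{-\nu}M^{d-\nu}, \tag{A.1}$$
$$\sum_p\min\{\langle k-pL\rangle^{-2\beta},\,L^{-2\beta}\rho(k)^{-u}\}\lesssim L^{-2\beta}\rho(k)^{-u(1-d/(2\beta))}\le L^{-2\beta}\rho(k)^{d/2-u}. \tag{A.2}$$

*Proof.* At most $(2M+1)^d$ indices satisfy $\langle k-pL\rangle\le ML$. Dyadic summation gives the second bound in (A.1). Splitting the sum at $M=1$ gives the first, and splitting at $M=\rho(k)^{u/(2\beta)}$ gives (A.2). ∎

**Lemma A.2.** *If $f$ and $f'$ satisfy Assumption 3.1(i), with coefficients $F$ and $F'$, then*
$$\|f-f'\|_2\lesssim\operatorname{dist}(f,f')+\max_i|F(e_i)-F'(e_i)|.$$

*Proof.* Let $\phi\in[-\pi,\pi]^d$ attain the distance. Comparing the coefficients at $e_i$, where $|F(e_i)|\gtrsim1$, bounds $|\phi|$ by a constant times the right side. Since $\sum_k|k|^2|F(k)|^2\lesssim1$, we have $\|f-f(\cdot-\phi)\|_2\lesssim|\phi|$. The triangle inequality completes the proof. ∎

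The last proof uses Talagrand's inequality in the form of [10, Theorem 2.1.13]. If $\xi$ has independent complex entries of modulus at most $1$, and $\Psi$ is convex and $1$-Lipschitz, then
$$\mathbb P\big(|\Psi(\xi)-\mathbb E\Psi(\xi)|\ge t\big)\le Ce^{-ct^2}$$
for absolute constants $c,C>0$.

*Proof of Proposition 3.2.* Here constants may depend on $d,\beta,B,\chi,\eta$, but not on $\Lambda$ or $L$. We have
$$F(a)=f_*^{ft}(a)+\eta\sum_{j\ne0}\chi^{ft}(a-j)\langle j\rangle^{-\beta}\xi_j. \tag{A.3}$$
Since $\langle j\rangle^{-\beta}\le\langle a\rangle^{-\beta}\langle a-j\rangle^\beta$ and $\chi^{ft}$ decays rapidly, the sum is $O(\langle a\rangle^{-\beta})$ for every realization, uniformly in $\eta$. For small $\eta$, this gives $|F(a)|\asymp\langle a\rangle^{-\beta}$. So (i) holds after normalization, and normalization affects (ii) only by a constant factor.

**Independent columns.** Fix a regular $k$, and put $r=\sqrt{\rho(k)}\ge\Lambda$. Then $L\ge30r$. One of the points $k$ and $k+\lceil r/2\rceil e_1$, which we call $k^*$, satisfies $\operatorname{dist}(2k_1^*,L\mathbb Z)\ge r/2$. Let
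$$S=\{a:|a-k^*|\le r/10\}\subset Q_k.$$
For $a,a'\in S$, the sum $a+a'$ is at distance greater than $r/5$ from $L\mathbb Z^d$.

Define $\widetilde F$ by keeping only the terms with $|a-j|\le r/10$ in (A.3). Then $|\widetilde F(a)-F(a)|\lesssim r^{-d-1}\langle a\rangle^{-\beta}$. Consider the vectors
$$y_p=\langle k-pL\rangle^\beta\,\widetilde F(\cdot-pL)\big|_S,\qquad p\in P_k.$$
Different vectors use disjoint sets of indices $j$. By the choice of $S$, no two indices in use sum to zero. The $y_p$ are therefore independent.

Each has the form $\mu+\Gamma\xi$, where $\mu$ and $\Gamma$ are deterministic and $\xi$ has independent entries. By (2.4) and the summability of $\chi^{ft}$, we have $\|\Gamma\|_{\rm op}\le C$. Since $\chi\ne0$, we also have $\|\Gamma\|_{\rm HS}^2\ge c|S|$ once $\Lambda$ is large.

**Distance to the other columns.** Condition on the $y_q$ with $q\ne p$, and let $\Pi$ project onto their orthogonal complement in $\ell^2(S)$. Since $|P_k|\le(3r/\Lambda)^d$ and $|S|\asymp r^d$, for large $\Lambda$ we get
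$$\mathbb E\|\Pi y_p\|^2\ge\|\Pi\Gamma\|_{\rm HS}^2\ge c|S|-C^2|P_k|\ge c|S|/2.$$
The map $\xi\mapsto\|\Pi y_p\|$ is convex and $C$-Lipschitz. By Talagrand's inequality its variance is bounded, so its mean is $\gtrsim|S|^{1/2}$. The same inequality gives $\|\Pi y_p\|\ge c'|S|^{1/2}$ outside an event of probability $Ce^{-c'r^d}$.

If this holds for every $p\in P_k$, then for all coefficients $c_p$,
$$\Big\|\sum_pc_py_p\Big\|_S\ge c'\max_p|c_p|.$$
Replacing $\widetilde F$ by $F$ changes the left side by at most $C|P_k|r^{-d-1}\max_p|c_p|$, which is negligible for large $\Lambda$. Since $|S|\asymp|Q_k|$, condition (ii) holds at $k$ for large $\Lambda$.

**Union bound.** Condition (ii) depends only on $k$ modulo $L\mathbb Z^d$, and $O(m^{d-1})$ residues have $\rho(k)=m$. The total failure probability is therefore at most
$$C\sum_{m\ge\Lambda^2}m^{3d/2-1}e^{-c'm^{d/2}}.$$
This is below $\delta$ for large $\Lambda$, uniformly in $L$. ∎
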